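\documentclass[11pt]{article}

\usepackage[a4paper,margin=0.9in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}

\newcommand{\C}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\scM}{\mathcal{M}}
\newcommand{\scR}{\mathcal{R}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bx}{\mathbf{x}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\GL}{GL}
\DeclareMathOperator{\SL}{SL}
\DeclareMathOperator{\SO}{SO}
\DeclareMathOperator{\HF}{HF}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
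\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{Exact Sample Counts for Equivariant Polynomial Models\\ via Channel Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many input-output pairs determine an equivariant polynomial map?
Counting parameters suggests the dimension of the model divided by the dimension of the output, and this can be wrong by an arbitrarily large amount.
We prove that the count is exact for every group, every irreducible output and every degree, provided that each irreducible constituent of the input, of dimension $h$, occurs at least $8h^4$ times.
It remains exact when only a prescribed linear projection of each output is observed, with a different projection for each sample.
For the general linear group, the theorem determines the Hilbert function of a general union of arbitrary subschemes of $\PP^{h-1}$ placed linearly in $\PP^{n-1}$, in all degrees, when $n\ge 8h^4$.
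In particular, it proves the conjecture of Carlini, Catalisano and Geramita on general unions of linear spaces in this range.
\end{abstract}

\section{Introduction}\label{sec:intro}

Training labels in the physical sciences often come from expensive simulations, and one reason to build symmetry into a model is to need fewer of them.
A label is typically a vector or a tensor, so it supplies several equations for the parameters at once.
Whether all of these equations carry new information is not obvious.

Polynomial models make the issue precise.
Let $X$ and $Y$ be finite-dimensional semisimple representations of a group $G$, over $\C$ for now.
Write $\scM(X,Y)$ for the module of \emph{covariants}, that is, of $G$-equivariant polynomial maps $X\to Y$.
Let $\scM^D(X,Y)$ and $\scM^{\le D}(X,Y)$ be its parts of degree $D$ and of degree at most $D$.
If $V$ is one of these two spaces, then inputs $x_1,\dots,x_m$ determine every member of $V$ exactly when the evaluation map
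\begin{equation}\label{eq:evaluation}
  V\longrightarrow Y^m,\qquad F\longmapsto\bigl(F(x_1),\dots,F(x_m)\bigr)
\end{equation}
is injective.
We take the inputs to be \emph{general}, meaning that $(x_1,\dots,x_m)$ avoids a proper Zariski closed set.

Liu and Kileel \cite{LK} recently developed a framework for computing covariants and fitting them to data, and Eq.~\eqref{eq:evaluation} appears in it twice.
It is the design matrix of their polynomial regression model.
It is also the device by which they select minimal generators: for irreducible $Y$, they evaluate candidates at
\begin{equation}\label{eq:probes}
  \left\lceil\frac{\dim\scM^D(X,Y)}{\dim Y}\right\rceil+2
\end{equation}
random probes, and retry with more probes if the rank is too small \cite[Algorithm~3.9]{LK}.
We ask how many are really needed.

For scalar outputs the answer is $\dim V$, since each general input removes one dimension from the kernel.
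For vector outputs, parameter counting can fail badly.
With $G=\SO(3)$, three input vectors, and outputs of order and degree $D$, the true number is about twice that in Eq.~\eqref{eq:probes} when $D$ is large (Section~\ref{sec:so3}).
Our main result says that all such failures disappear once the input has enough copies of each of its constituents.

\begin{theorem}\label{thm:main}
Let $G$ be any group and let $X=\bigoplus_\lambda H_\lambda\otimes\C^{n_\lambda}$, where the $H_\lambda$ are irreducible and
\[
  n_\lambda\ge 8(\dim H_\lambda)^4\qquad\text{for every }\lambda\text{ occurring in }X.
\]
Let $Y$ be irreducible, let $D\ge0$, and let $V$ be $\scM^D(X,Y)$ or $\scM^{\le D}(X,Y)$.
Fix any surjective linear maps $A_i\colon Y\to\C^{t_i}$, $i=1,\dots,m$.
Then, for general $x_1,\dots,x_m\in X$, the map
\[
  V\longrightarrow\C^{t_1}\oplus\dots\oplus\C^{t_m},\qquad
  F\longmapsto\bigl(A_1F(x_1),\dots,A_mF(x_m)\bigr)
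\]
has rank $\min\{\dim V,\ t_1+\dots+t_m\}$.
In particular, the least number of fully observed samples that determine every member of $V$ is $\lceil\dim V/\dim Y\rceil$.
\end{theorem}
\begin{proof}
Combine Lemma~\ref{lem:admissible} with Corollary~\ref{cor:thresholds}(i).
\end{proof}

The hypothesis involves neither the degree, nor the output, nor the number of samples.
Taking the $A_i$ to be coordinate projections shows that \emph{any} $\dim V$ rows of the design matrix are linearly independent.
Thus missing output coordinates cost no more than the equations they remove, and the labels form a maximum distance separable code.

Problems of this kind have a long history in algebraic geometry, where they are usually solved one family at a time \cite{HH,BE,AH95} or in sufficiently large degree \cite{HS,AH00}.
The closest general results are those of Blomenhofer and Casarotti \cite{BC1,BC2}, who build on \AA dlandsvik \cite{Ad} and Nenashev \cite{Ne}.
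When $V$ is irreducible under a group that preserves the family of conditions, their stationarity method gives the expected rank outside a window around the critical number of samples.
The width of the window is of order $\dim Y$, and no statement is made inside it.
We borrow this method as the first step of the proof.

Our contribution is to close the window.
The main tool is the group $\prod_\lambda\GL(n_\lambda)$, whose action underlies the Cauchy decomposition in \cite[Theorem~3.4]{LK}.
We use it to prove a rank inequality that holds uniformly in the degree (Proposition~\ref{prop:gap}), and to construct a degenerate set of samples whose kernel is removed by a first-order perturbation (Theorem~\ref{thm:criterion}).
For $G=\GL(h)$, this proves the conjecture of \cite{CCG1} on general unions of linear spaces whenever their dimensions are less than $h$ and the ambient space is $\PP^{n-1}$ with $n\ge8h^4$.
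To our knowledge, that conjecture was open even for unions of arbitrarily many planes.
We do not claim that the threshold $8h^4$ is optimal; our lower bound for it is $2h$.

Section~\ref{sec:examples} identifies several known interpolation problems as cases of Eq.~\eqref{eq:evaluation}.
Section~\ref{sec:theory} develops the maximal rank criterion and its consequences.
Section~\ref{sec:groups} treats particular groups and shows that some hypothesis on the multiplicities is needed.
Section~\ref{sec:conclusion} lists open questions.
Appendix~\ref{app:tools} collects three tools, and Appendix~\ref{app:proofs} contains the longer proofs.

\section{Examples of the problem in prior works}\label{sec:examples}

\begin{example}[Unions of linear spaces]\label{ex:linear}
Let $\dim H=h\le n$ and take
\[
  G=\GL(H),\qquad X=nH,\qquad Y=\Sym^DH.
\]
The covariants are the maps $(v_1,\dots,v_n)\mapsto f(v_1,\dots,v_n)$, where $f$ is a form of degree $D$ in $n$ variables.
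A general sample reveals the restriction of $f$ to a general $\PP^{h-1}\subset\PP^{n-1}$.
Hartshorne and Hirschowitz \cite{HH} proved that the rank is as expected for lines when $n\ge4$.
Carlini, Catalisano and Geramita \cite{CCG1} added one plane, and conjectured the same for all general unions of pairwise disjoint linear spaces.
Quadrics are treated in \cite{CCG2}, and degrees at least the number of subspaces in \cite{De}.
\end{example}

\begin{example}[Rational curves]\label{ex:curves}
Let $H_\ell$ be the irreducible representation of $\SO(3)$ on binary forms of degree $2\ell$, and take
\[
  G=\SO(3),\qquad X=nH_\ell,\qquad Y=H_{D\ell}.
\]
The covariants of degree $D$ again substitute the inputs into a form $f$ of degree $D$.
A sample reveals the restriction of $f$ to the rational curve that the $n$ inputs parameterize.
The case of one sample belongs to the maximal rank problem for general rational curves; see \cite{BE}.
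\end{example}

\begin{example}[Syzygies of points]\label{ex:mrc}
For $0<p<h=\dim H$, take
\[
  G=\SL(H),\qquad X=(h+1)H,\qquad Y=\Lambda^pH.
\]
The linear relation among the inputs is a point of $\PP^h$, and homogeneous covariants are sections of twists of $\Omega^{h-p}_{\PP^h}$.
That Eq.~\eqref{eq:evaluation} has the expected rank for these spaces is the minimal resolution conjecture.
It holds for sufficiently many points \cite{HS}, but fails for $11$ points in $\PP^6$ and in infinitely many further cases \cite{EPSW}.
Small multiplicities therefore allow rather subtle exceptions.
\end{example}

\section{Maximal rank for spaces of covariants}\label{sec:theory}

The argument uses only two properties of covariants, so we first discard the group.
Let $H_\lambda$ and $Y$ be nonzero complex vector spaces of dimensions $h_\lambda$ and $r$, and let $X=\bigoplus_\lambda H_\lambda\otimes\C^{n_\lambda}$.
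A point of $X$ consists of $n_\lambda$ vectors in each $H_\lambda$, called the \emph{channels} of type $\lambda$.
The group $\Gamma=\prod_\lambda\GL(n_\lambda)$ mixes the channels, and acts on maps $X\to Y$ by substitution.
We write $\bh=(h_\lambda)_\lambda$ and $\bn=(n_\lambda)_\lambda$, and compare such tuples entrywise.

\begin{definition}\label{def:admissible}
A nonzero finite-dimensional space $V$ of polynomial maps $X\to Y$ is \emph{admissible} if it is $\Gamma$-stable and the values of each nonzero $F\in V$ span $Y$.
We put $N=\dim V$.
For $\bk\le\bn$, we let $N(\bk)$ be the dimension of the space of maps in $V$ that depend only on a given set of $k_\lambda$ channels of each type.
\end{definition}

The number $N(\bk)$ does not depend on the chosen channels.
An admissible space is graded by the degree in each channel, because $\Gamma$ contains the diagonal matrices.
If $r\ge2$, it contains no nonzero constant map.
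We will sometimes \emph{subdivide} the channels of a type into blocks and regard each block as a type of its own, which replaces $\Gamma$ by a block diagonal subgroup.

\begin{lemma}\label{lem:admissible}
If the $H_\lambda$ are representations of $G$ and $Y$ is an irreducible representation of $G$, then every nonzero finite-dimensional $\Gamma$-stable subspace of $\scM(X,Y)$ is admissible.
This includes $\scM^D(X,Y)$, $\scM^{\le D}(X,Y)$, and the components of fixed degree in each type, when they are nonzero.
\end{lemma}
\begin{proof}
The values of a covariant span a subrepresentation of $Y$.
The listed spaces are $\Gamma$-stable because $\Gamma$ commutes with $G$ and preserves the degree in each type.
\end{proof}

For a tuple $\pi=(\pi_\lambda)_\lambda$ of partitions, put $s_\pi(\bk)=\prod_\lambda\dim\bS_{\pi_\lambda}(\C^{k_\lambda})$, where $\bS$ denotes the Schur functor.

\begin{lemma}\label{lem:cauchy}
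Let $V$ be admissible and contain a map of degree $D$.
There is a tuple $\pi$ of total size $D$, with $\pi_\lambda$ having at most $h_\lambda$ rows, such that $r\le s_\pi(\bh)$ and $N(\bk)\ge s_\pi(\bk)$ for all $\bk\le\bn$.
\end{lemma}
\begin{proof}
By the Cauchy decomposition \cite[Exercise~6.11]{FH}, the polynomial maps $X\to Y$ form the $\Gamma$-module
\[
  \bigoplus_\pi\ \bigotimes_\lambda\bS_{\pi_\lambda}(\C^{n_\lambda})^*\otimes
  \Hom\Bigl(\bigotimes_\lambda\bS_{\pi_\lambda}(H_\lambda),\,Y\Bigr).
\]
An irreducible submodule of $V$ in degree $D$ is thus $\bigotimes_\lambda\bS_{\pi_\lambda}(\C^{n_\lambda})^*\otimes\psi$ for some $\pi$ and some nonzero linear map $\psi$.
Its members take values in the image of $\psi$, so $\psi$ is surjective and $r\le s_\pi(\bh)$.
Those members that depend only on $\bk$ given channels form a space of dimension $s_\pi(\bk)$.
\end{proof}

\begin{definition}\label{def:pattern}
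A \emph{pattern} is a list $\bA=(A_1,\dots,A_m)$ of surjective linear maps $A_i\colon Y\to\C^{t_i}$ with $t_i\ge1$.
Its \emph{size} is $|\bA|=\sum_it_i$.
The $i$-th sample is \emph{full} if $t_i=r$.
For $\bx\in X^m$, let
\[
  E_{\bA,\bx}(F)=\bigl(A_1F(x_1),\dots,A_mF(x_m)\bigr).
\]
We say that $V$ has \emph{maximal rank} if, for every pattern $\bA$ and general $\bx$, the rank of $E_{\bA,\bx}$ on $V$ is $\min\{N,|\bA|\}$.
\end{definition}

Throughout, $\rho=r(r+1)/2$.
Table~\ref{tab:guide} shows how the conclusions improve as the number of channels grows.

\begin{table}[htbp]
\centering\small
\begin{tabular}{lll}
\toprule
Channels of each type & Conclusion & Location\\
\midrule
$n_\lambda\ge h_\lambda$ & rank at least $\min\{N-\rho,|\bA|\}$ & Proposition~\ref{prop:approximate}\\
$n_\lambda\ge 2h_\lambda$ & subspaces of deficient rank are small & Proposition~\ref{prop:gap}\\
$n_\lambda\ge 4h_\lambda$ & maximal rank if $N(\lfloor\bn/2\rfloor)\ge4r^4$ & Theorem~\ref{thm:criterion}\\
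$n_\lambda\ge 8h_\lambda^4$ & maximal rank without exception & Corollary~\ref{cor:thresholds}\\
\bottomrule
\end{tabular}
\caption{Results of Section~\ref{sec:theory} for an admissible space.}
\label{tab:guide}
\end{table}

\subsection{Rank inequalities}

For a space $W$ of polynomial maps, write $W(x)=\{F(x):F\in W\}$ and $\rk W=\max_x\dim W(x)$.
The maximum is attained at general $x$, and equals the dimension of the span of $W$ over the function field $\C(X)$.
Put
\[
  c_\bA(W)=\sum_i\rk(A_iW).
\]
The pattern $\bA$ imposes at most $c_\bA(W)$ conditions on $W$.
Hence a subspace with $c_\bA(W)<\dim W$ prevents injectivity.
The next lemma says that each subspace receives at least its proportional share of conditions.
Its proof is the usual uniqueness argument for a maximal destabilizing subobject \cite{HN}.

\begin{lemma}\label{lem:balance}
Let $V$ be admissible with $\bn\ge\bh$.
For every subspace $W\subset V$ and every pattern $\bA$,
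\[
  |\bA|\dim W\le N\,c_\bA(W).
\]
\end{lemma}
\begin{proof}
Both sides are additive in $\bA$, so consider one map $A\colon Y\to\C^t$.
Admissibility gives $\rk(AW)\ge1$ for $W\ne0$.
Let $\mu$ be the maximum of $\dim W/\rk(AW)$ over nonzero $W$, and put $\delta(W)=\mu\rk(AW)-\dim W\ge0$.
Since
\[
  \delta(W+W')+\delta(W\cap W')\le\delta(W)+\delta(W'),
\]
there is a largest subspace $W_*$ with $\delta(W_*)=0$.
It is nonzero and $\Gamma$-stable, so $W_*(x)$ is constant on $\Gamma$-orbits.
The points whose channels span every $H_\lambda$ form a dense orbit.
Therefore all members of $W_*$ take their values in one subspace of $Y$ of dimension $\rk W_*$, and admissibility forces $\rk W_*=r$.
Thus $\mu=\dim W_*/t\le N/t$.
\end{proof}

This inequality lets us apply the stationarity method without assuming that $V$ is irreducible.
For irreducible $V$, the following estimates are essentially those of \cite[Theorem~3.4]{BC1} and \cite[Theorem~3.3]{BC2}.

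\begin{proposition}[Maximal rank up to a bounded error]\label{prop:approximate}
Let $V$ be admissible with $\bn\ge\bh$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item For every pattern $\bA$ and general $\bx$, the kernel of $E_{\bA,\bx}$ on $V$ has dimension at most $\max\{N-|\bA|,\rho\}$.
In particular, $E_{\bA,\bx}$ is surjective if $|\bA|\le N-\rho$.
\item The least number of general full samples giving an injective evaluation map is at most $N/r+(r-1)/2$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:approximate}.
\end{proof}

To remove the error we need room to spare in Lemma~\ref{lem:balance}.
Twice as many channels provide it, in every degree.

\begin{proposition}[Subspaces of deficient rank]\label{prop:gap}
Let $V$ be admissible with $\bn\ge2\bh$.
If $W\subset V$ and $\rk W<r$, then for every pattern $\bA$,
\[
  |\bA|\dim W\le\bigl(N-N(\bn-\bh)\bigr)\,c_\bA(W).
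\]
\end{proposition}
\begin{proof}
Assume $W\ne0$.
Let $B\subset\Gamma$ be the Borel subgroup that replaces each channel by a nonzero multiple of itself plus a combination of earlier channels of the same type.
By Borel's fixed point theorem \cite[Theorem~10.4]{Bo}, the closure of the $B$-orbit of $W$ in the Grassmannian contains a $B$-stable subspace $W'$.
Upper bounds on rank are closed conditions, so $\rk W'<r$ and $c_\bA(W')\le c_\bA(W)$.

Write $x=(y,z)$, where $y$ consists of the first $h_\lambda$ channels of each type.
Choose $y_0$ whose channels form a basis of each $H_\lambda$.
All points $(y_0,z)$ lie in one $B$-orbit, so $Y'=W'(y_0,z)$ is a proper subspace of $Y$ independent of $z$.
For $F\in W'$, the map
\[
  (y,z)\longmapsto F(0,z)=\lim_{\varepsilon\to0}F(\varepsilon y,z)
\]
also belongs to $W'$.
It does not depend on $y$, so all its values lie in $Y'$, and by admissibility it is zero.

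Hence $W'$ lies in $V^+=\{F\in V:F(0,z)=0\text{ for all }z\}$, which has dimension $N-N(\bn-\bh)$.
This space is admissible after subdividing the channels into $y$ and $z$, and each block has at least $h_\lambda$ channels.
Apply Lemma~\ref{lem:balance} to $W'\subset V^+$.
\end{proof}

\subsection{The maximal rank criterion}

\begin{theorem}\label{thm:criterion}
Let $V$ be admissible, and put $k_\lambda=\lfloor n_\lambda/2\rfloor$.
If $\bn\ge4\bh$ and $N(\bk)\ge4r^4$, then $V$ has maximal rank.
\end{theorem}
\begin{proof}[Sketch]
We may assume that the evaluation matrix is square.
Place slightly too many samples in the subspace where half of the channels vanish, and keep the others general.
The matrix then has left and right kernels of dimension $O(r^2)$.
By polarization, the derivative of any one relation among the rows imposes more than $3r^3$ conditions.
Proposition~\ref{prop:gap} and a dimension count show that no nonzero element of the right kernel satisfies them.
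It follows that moving the special samples in a suitable direction makes the matrix invertible.
The complete proof is in Appendix~\ref{app:criterion}.
\end{proof}

Recovering surplus conditions as normal derivatives is an idea from the differential Horace method \cite{AH00}.
Here it is used once, with no induction on the degree or on the dimension.

\begin{corollary}[Explicit thresholds]\label{cor:thresholds}
Let $V$ be admissible and let $D$ be the largest degree of a map in $V$.
Then $V$ has maximal rank in each of the following cases, where the conditions on $n_\lambda$ are required for all $\lambda$:
\begin{enumerate}[label=\textup{(\roman*)}]
\item $n_\lambda\ge8h_\lambda^4$;
\item $n_\lambda\ge\max\{4h_\lambda,8r^4\}$;
\item $n_\lambda\ge4h_\lambda$ and $D\ge8r^4$;
\item $n_\lambda\ge8h_\lambda$ and $D\ge2\prod_\lambda(4h_\lambda)^{h_\lambda^2}$.
\end{enumerate}
\end{corollary}
\begin{proof}
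See Appendix~\ref{app:thresholds}.
\end{proof}

Case (iv) shows that a linear number of channels already confines all exceptions to a finite range of degrees, the same range for all outputs.

\subsection{Real representations and arbitrary outputs}

\begin{proposition}\label{prop:real}
Let $X$ and $Y$ be finite-dimensional semisimple real representations of $G$.
Suppose that each irreducible constituent $H$ of $X$ occurs at least $8(\dim H)^4$ times, and let $Y_\nu$ range over the irreducible constituents of $Y$.
Draw inputs independently from a distribution with a density.
Then the least number of full samples that determine every member of $\scM^D(X,Y)$ is almost surely
\[
  \max_\nu\left\lceil\frac{\dim\scM^D(X,Y_\nu)}{\dim Y_\nu}\right\rceil .
\]
The same holds with $\scM^{\le D}$ in place of $\scM^D$.
\end{proposition}
\begin{proof}
Evaluation is block diagonal with respect to a decomposition of $Y$, so assume that $Y$ is irreducible.
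Forming covariants commutes with complexification.
Every constituent of $X_\C$ lies in some $H_\C$, so $X_\C$ satisfies the hypothesis of Theorem~\ref{thm:main}.
The representation $Y_\C$ is irreducible or is a sum of two conjugate irreducibles.
In the second case, conjugation shows that each summand has half of the output dimension and half of the covariants, so the ratio is unchanged.
Finally, a nonzero complex polynomial vanishes on a set of real points of measure zero.
\end{proof}

\section{Sample counts for specific groups}\label{sec:groups}

\subsection{\texorpdfstring{$\GL(h)$}{GL(h)}}

For the general linear group, Theorem~\ref{thm:main} becomes a transversality statement for tensors in few variables.

\begin{corollary}[General translates in a Schur module]\label{cor:schur}
Let $\pi$ be a partition with at most $h$ rows, let $n\ge8h^4$, and let $T_1,\dots,T_m$ be any subspaces of $\bS_\pi(\C^h)\subset\bS_\pi(\C^n)$.
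For general $g_1,\dots,g_m\in\GL(n)$,
\[
  \dim(g_1T_1+\dots+g_mT_m)=\min\Bigl\{\dim\bS_\pi(\C^n),\ \sum_i\dim T_i\Bigr\}.
\]
\end{corollary}
\begin{proof}
Take $G=\GL(h)$, $X=\Hom(\C^h,\C^n)$ and $Y=\bS_\pi(\C^h)^*$.
By the Cauchy decomposition, $\scM^{|\pi|}(X,Y)\cong\bS_\pi(\C^n)^*$, where $f$ corresponds to $x\mapsto f\circ\bS_\pi(x)$.
Let $A_i$ be restriction to $T_i$.
Then $E_{\bA,\bx}$ is the transpose of the map $\bigoplus_iT_i\to\bS_\pi(\C^n)$ induced by the $\bS_\pi(x_i)$.
\end{proof}

For a closed subscheme $Z$ of a projective space, let $\HF_Z(D)$ be the number of independent conditions that $Z$ imposes on forms of degree $D$.

\begin{corollary}[Hilbert functions of general unions]\label{cor:unions}
Let $Z_1,\dots,Z_m$ be any closed subschemes of $\PP^{h-1}$, and let $Z\subset\PP^{n-1}$ be the union of their images under $m$ general linear embeddings.
If $n\ge8h^4$, then
\[
  \HF_Z(D)=\min\Bigl\{\binom{n+D-1}{D},\ \sum_i\HF_{Z_i}(D)\Bigr\}\qquad\text{for all }D\ge0.
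\]
If $n\ge24h$, the same formula holds for all $D\ge10h$.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:unions}.
\end{proof}

When the $Z_i$ are linear spaces, possibly of different dimensions, this is the formula conjectured in \cite{CCG1}.

Example~\ref{ex:linear} also shows the limits of our results.
If $h<n<2h$, any two copies of $\PP^{h-1}$ meet, so two full samples never impose $2r$ conditions, although $N\ge2r$ for large $D$.
Thus, for $h\ge2$, the threshold $8h^4$ in Theorem~\ref{thm:main} cannot be lowered below $2h$.
If $n=h+1$, the samples are hyperplanes and exactly $D+1$ are needed, whereas $N/r=(D+h)/h$.
For $h=2$ we have $r=D+1$ and $D+1=N/r+(r-1)/2$, so Proposition~\ref{prop:approximate}(ii) is sharp for every $r$.

\subsection{\texorpdfstring{$\SO(3)$}{SO(3)}}\label{sec:so3}

Take $X=3H_1$ and $Y=H_D$ in Example~\ref{ex:curves}.
The samples are general plane conics.
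A nonzero ternary form of degree $D$ can vanish on $m$ of them exactly when $2m\le D$, so $\lfloor D/2\rfloor+1$ samples are needed.
On the other hand,
\[
  \frac Nr=\frac{(D+1)(D+2)}{2(2D+1)}=\frac D4+O(1).
\]
At $D=12$, Eq.~\eqref{eq:probes} gives six probes and seven are needed, and the shortfall grows linearly with $D$.
In the algorithm of \cite{LK} this causes retries; it does not cause a wrong answer.

More channels repair the count.
For the benchmark inputs $n(3H_1\oplus2H_2\oplus H_3\oplus H_4)$ of \cite[Section~4.3]{LK}, Proposition~\ref{prop:approximate}(ii) applies once $n\ge9$.
It shows that Eq.~\eqref{eq:probes} suffices in every degree for the outputs $H_0$, $H_1$ and $H_2$.
By Theorem~\ref{thm:main}, for all sufficiently large $n$ the two extra probes are unnecessary for all outputs and all degrees at once.

\subsection{\texorpdfstring{$\mathfrak S_3$}{S3}}

Let $X$ be the permutation representation and $Y$ the two-dimensional irreducible representation, which occurs only once in $X$.
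The invariant algebra $\scR$ is a polynomial ring on generators of degrees $1$, $2$ and $3$.
The covariant module is free on the projections to $Y$ of $(x_1,x_2,x_3)$ and $(x_1^2,x_2^2,x_3^2)$, which are independent at a general point.
A sample therefore reveals the values of the two invariant coefficients, and $\dim\scR^{D-1}$ samples are needed in degree $D$.
This exceeds $N/r$ by
\[
  \tfrac12\bigl(\dim\scR^{D-1}-\dim\scR^{D-2}\bigr)=\tfrac{D}{12}+O(1).
\]
So without the hypothesis $\bn\ge\bh$, the error can be unbounded even for a fixed output.

\section{Conclusion}\label{sec:conclusion}

With enough copies of each input type, every scalar observation of an equivariant polynomial model is informative until the model is determined.
The number of copies required depends only on the dimension of the type.
The symmetry that makes this work is the mixing of channels; the group $G$ enters only through the irreducibility of the output.

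Three questions seem worth pursuing.
Does Theorem~\ref{thm:main} hold with $n_\lambda\ge Ch_\lambda$ for an absolute constant $C$?
Corollary~\ref{cor:thresholds}(iv) reduces this to finitely many degrees for each $\bh$.
What happens when the model is also invariant under permutations of the channels, so that $\Gamma$ no longer acts?
And how many additional samples make the design matrix well conditioned, as well as injective?

\appendix

\section{Stationarity, projections, and perturbations}\label{app:tools}

The three lemmas below do not use the action of $\Gamma$.

\subsection{Stationarity for arbitrary patterns}

Let $V$ be any finite-dimensional space of polynomial maps $X\to Y$.
Write $U_\bA(\bx)$ for the kernel of $E_{\bA,\bx}$ on $V$.
For general $\bx$, its dimension and its rank take constant values, which we denote by $u(\bA)$ and $a(\bA)$.
Neither depends on the order of the samples.
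Neither increases when a sample is appended or is replaced by a full one.

Let $\bA^t$ be $\bA$ followed by $t$ full samples, and put $a_t=a(\bA^t)$.
A general full sample imposes $\rk W$ conditions on a given space $W$, so $u(\bA^{t+1})=u(\bA^t)-a_t$.
Consequently
\begin{equation}\label{eq:increments}
  r\ge a_0\ge a_1\ge\cdots\ge0,\qquad u(\bA)=\sum_{t\ge0}a_t .
\end{equation}
The next lemma adapts the stationarity argument of \cite{Ad,Ne,BC1,BC2}.

\begin{lemma}\label{lem:stationarity}
If $a_{t-1}=a_t>0$ for some $t\ge1$, then there is a subspace $W\subset V$ with
\[
  0<u(\bA^t)=\dim W-c_{\bA^t}(W).
\]
If there is no such $t$, then $u(\bA)\le\rho$.
In particular, $u(\bA)\le\rho$ whenever $\dim W\le c_\bA(W)$ for all $W\subset V$.
\end{lemma}
\begin{proof}
The second assertion follows from Eq.~\eqref{eq:increments}, and the third follows from the first two.
For the first, write $\bB=\bA^t$, and let $\bB_{-i}$ be $\bB$ without its $i$-th sample.
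Up to order, $\bB_{-i}$ is either $\bA^{t-1}$, or $\bA^{t-1}$ with one sample replaced by a full one.
Hence $a_t\le a(\bB_{-i})\le a_{t-1}$, and so $a(\bB_{-i})=a(\bB)$ for every $i$.

Let $\mathcal F(\bx)\subset Y\otimes\C(X)$ be the $\C(X)$-span of $U_\bB(\bx)$.
For $\bx$ in a dense open set $\Omega$, omitting any one sample enlarges the kernel without changing its rank, and therefore without changing this span.
Thus $\mathcal F(\bx)=\mathcal F(\bx')$ whenever $\bx,\bx'\in\Omega$ differ in one entry.
For a general pair $(\bx,\bx')$, every tuple that takes each entry from $\bx$ or from $\bx'$ lies in $\Omega$.
Changing one entry at a time shows that $\mathcal F(\bx)$ equals a fixed space $\mathcal F$ for general $\bx$.

Put $W=V\cap\mathcal F$, and let $W_i\subset W$ be the kernel of the first $i$ samples, for general $\bx$.
Every $W_i$ contains $U_\bB(\bx)$, so it spans $\mathcal F$, and the last one equals $U_\bB(\bx)$.
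As $x_i$ is general,
\[
  \dim W_{i-1}-\dim W_i=\rk(B_iW_{i-1})=\dim_{\C(X)}B_i\mathcal F=\rk(B_iW).
\]
Summing over $i$ gives the formula, and $u(\bB)\ge a_t>0$.
\end{proof}

\subsection{Coordinate projections}

\begin{lemma}\label{lem:projection}
Let $J$ be a finite set and let $Z\subset X^J$ be an irreducible closed subset of codimension $c$.
There is a subset $J'\subset J$ with $|J\setminus J'|\le c$ such that $Z$ projects dominantly to $X^{J'}$.
\end{lemma}
\begin{proof}
Order $J$, and build the function field of $Z$ by adjoining the coordinates of one point $x_i$ at a time.
Each step raises the transcendence degree by at most $\dim X$, and the shortfalls add up to $c$.
Let $J'$ be the set of steps with no shortfall.
The coordinates of the $x_i$ with $i\in J'$ are algebraically independent on $Z$.
\end{proof}

\subsection{First-order perturbations}

The hypothesis of the following standard lemma is $1$-genericity in the sense of \cite{Ei}.

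\begin{lemma}\label{lem:perturbation}
Let $E(v)$ be a square matrix depending polynomially on a vector $v$, and let $E'(v)$ be its linear part.
Let $\Phi$ and $U$ be the left and right kernels of $E(0)$.
Suppose that for all nonzero $\phi\in\Phi$ and $F\in U$ there is a $v$ with $\phi E'(v)F\ne0$.
Then $\det E(v)$ is not identically zero.
\end{lemma}
\begin{proof}
Among the forms $\beta_v(\phi,F)=\phi E'(v)F$ on $\Phi\times U$, choose one of largest rank $s$.
Suppose that it is degenerate.
Take nonzero $\phi$ and $F$ in its left and right kernels, and $w$ with $\beta_w(\phi,F)\ne0$.
Bordering a nonsingular $s\times s$ block of $\beta_v$ by $\phi$ and $F$ gives a minor of $\beta_{v+\varepsilon w}$ of size $s+1$ whose coefficient of $\varepsilon$ is nonzero.
This contradicts the choice of $s$, so $\beta_v$ is nondegenerate.
In bases where $E(0)=\operatorname{diag}(I,0)$, with a zero block of size $\kappa$, we then have
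$\det E(\varepsilon v)=\varepsilon^\kappa\det\beta_v+O(\varepsilon^{\kappa+1})$.
\end{proof}

\section{Proofs}\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:approximate}}\label{app:approximate}

Suppose that $a_{t-1}=a_t>0$.
Lemmas~\ref{lem:stationarity} and~\ref{lem:balance} give a subspace $W$ with
\[
  0<u(\bA^t)=\dim W-c_{\bA^t}(W)\le\frac{\dim W}{N}\bigl(N-|\bA^t|\bigr).
\]
Hence $N-|\bA^t|$ is positive and $u(\bA^t)\le N-|\bA^t|$.
So the general evaluation map for $\bA^t$ is surjective, as is the one for $\bA$.
If no such $t$ exists, then $u(\bA)\le\rho$.
This proves (i).

For (ii), let $\bA$ be empty.
By the preceding paragraph, $a_{t-1}=a_t>0$ forces $a_{t-1}=r$.
The positive terms of $(a_t)$ therefore consist of some number $p$ of copies of $r$, followed by $q\le r-1$ distinct smaller numbers.
The least number of samples is $p+q$, and $N\ge pr+q(q+1)/2$.
Thus
\[
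  p+q\le\frac Nr+\frac{q(2r-1-q)}{2r}\le\frac Nr+\frac{r-1}2 .
\]
\qed

\subsection{Proof of Theorem~\ref{thm:criterion}}\label{app:criterion}

If $r=1$, each general sample removes one dimension from a nonzero kernel, and every space has maximal rank.
Assume $r\ge2$.
By deleting rows or appending samples with $t_i=1$, it suffices to treat patterns with $|\bA|=N$.
We must find one $\bx$ for which $E_{\bA,\bx}$ is invertible.

Put $b=3\rho+r-2$ and $j=3r^3+\rho$.
We use the following inequalities, valid for $r\ge2$:
\begin{equation}\label{eq:constants}
  \rho+r+rb=\tfrac32r^3+3r^2-\tfrac12r\le3r^3,\qquad
  jr+\rho\le4r^4,\qquad
  3r^3+r\rho\le2r^4 .
\end{equation}

\paragraph{Step 1. Splitting the channels.}
Write $X=X'\oplus X''$, where $X'$ consists of the first $k_\lambda$ channels of each type.
Both summands have at least $2h_\lambda$ channels of type $\lambda$.
We have $V=V_0\oplus V_1$, where the maps in $V_0$ depend only on the component in $X'$ and the maps in $V_1$ vanish on $X'$.
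Let $N_0=N(\bk)\ge4r^4$ and $N_1$ be the dimensions of these spaces.

Consider the maps in $V_1$ that are independent of the first $h_\lambda$ channels of each type in both $X'$ and $X''$.
They form a space of dimension $N(\bn-2\bh)-N(\bk-\bh)$.
Since $\bn-2\bh\ge2(\bk-\bh)$ and $V$ has no nonzero constants, two disjoint sets of channels give $N(\bn-2\bh)\ge2N(\bk-\bh)$.
Also $\bn-2\bh\ge\bk$.
Therefore
\[
  N(\bn-2\bh)-N(\bk-\bh)\ge\tfrac12N(\bn-2\bh)\ge\tfrac12N_0\ge2r^4 .
\]
In particular $N_1\ge2r^4$.
The space $V_0$ is admissible on $X'$, and $V_1$ is admissible for the subdivision $X'\oplus X''$.
Proposition~\ref{prop:gap}, applied to $V_1$, gives
\begin{equation}\label{eq:gap}
  |\bB|\dim W\le(N_1-2r^4)\,c_\bB(W)
\end{equation}
for every pattern $\bB$ and every $W\subset V_1$ with $\rk W<r$.

\paragraph{Step 2. Special samples.}
Let $I$ be the shortest initial segment of samples with $|\bA_I|\ge N_0+\rho$, and let $J$ be its complement.
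Then
\begin{equation}\label{eq:sizes}
  N_0+\rho\le|\bA_I|<N_0+\rho+r,\qquad
  N_1-\rho-r<|\bA_J|\le N_1-\rho .
\end{equation}
Eq.~\eqref{eq:constants} implies $|I|>j$ and $|J|>b$.

Choose general points $q_i\in X'$ for $i\in I$, and fix them.
Proposition~\ref{prop:approximate}(i), applied to $V_0$, gives two properties:
\begin{enumerate}[label=\textup{(\alph*)}]
\item the kernel $U_0\subset V_0$ of the samples in $I$ has dimension at most $\rho$;
\item full evaluation $V_0\to Y^j$ at any $j$ of the points $q_i$ is surjective, since $jr\le N_0-\rho$.
\end{enumerate}
The kernel of the samples in $I$ on all of $V$ is $U_0\oplus V_1$.
Their space of relations is
\[
  \Phi=\Bigl\{\phi\in\bigoplus_{i\in I}(\C^{t_i})^*:\ \sum_{i\in I}\phi_iA_iF(q_i)=0\text{ for all }F\in V\Bigr\}.
\]
Its dimension $\kappa=|\bA_I|-N_0+\dim U_0$ satisfies $\rho\le\kappa\le2\rho+r-1$.
In particular $\kappa-1+\rho\le b$.
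For nonzero $\phi\in\Phi$, define
\[
  V_\phi=\{F\in U_0\oplus V_1:\ \phi_iA_i\,dF_{q_i}=0\text{ for all }i\in I\},
\]
where $dF_{q_i}\colon X\to Y$ is the differential.

\paragraph{Step 3. Each relation imposes many derivative conditions.}
We claim that
\begin{equation}\label{eq:codimension}
  \dim(V_\phi\cap V_1)\le N_1-j .
\end{equation}
Let $\iota\colon X'\to X''$ copy the channels of $X'$ into the first channels of $X''$, and let $\varpi\colon X''\to X'$ be the corresponding projection, so that $\varpi\iota=\mathrm{id}$.
For $F\in V_0$, define the polarization
\[
  PF(x',x'')=\frac{d}{d\varepsilon}\Big|_{\varepsilon=0}F(x'+\varepsilon\varpi x'').
\]
The substitution $(x',x'')\mapsto(x'+\varepsilon\varpi x'',x'')$ belongs to $\Gamma$, so $PF\in V$.
Since $PF$ vanishes on $X'$, it lies in $V_1$.
For $q\in X'$,
\[
  d(PF)_q(\iota q)=dF_q(q)=(\Theta F)(q),
\]
where the Euler operator $\Theta$ multiplies each homogeneous component by its degree.
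The operator $\Theta$ is invertible on $V_0$, as $V_0$ has no component of degree zero.

By (b), more than $j$ of the $\phi_i$ are nonzero.
Choose $j$ of these indices, and consider the functionals $\ell_i(F)=\phi_iA_i\,dF_{q_i}(\iota q_i)$ on $V_1$.
They vanish on $V_\phi\cap V_1$.
For $F\in V_0$ we have $\ell_i(PF)=\phi_iA_i(\Theta F)(q_i)$, with $\phi_iA_i\ne0$.
By (b) again, the $\ell_i$ are linearly independent.
This proves Eq.~\eqref{eq:codimension}.

\paragraph{Step 4. The remaining samples determine $V_\phi$, even if some are omitted.}
Fix $\phi\ne0$.
Let $\bB$ be obtained from $\bA_J$ by omitting at most $b$ samples.
By Eqs.~\eqref{eq:constants} and~\eqref{eq:sizes},
\[
  |\bB|\ge N_1-3r^3>0 .
\]
We show that $\dim W\le c_\bB(W)$ for every nonzero $W\subset V_\phi$.
Put $W_1=W\cap V_1$, so that $\dim W\le\dim W_1+\rho$ by (a).

If $\rk W=r$, then Eq.~\eqref{eq:codimension} gives
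\[
  c_\bB(W)=|\bB|\ge N_1-3r^3=N_1-j+\rho\ge\dim W .
\]
If $\rk W<r$, then Eq.~\eqref{eq:gap} applies to $W_1$.
By Eq.~\eqref{eq:constants}, we have $N_1-2r^4\le|\bB|-r\rho$.
Moreover $r\,c_\bB(W)\ge|\bB|$, because each sample contributes at least $1$ to $c_\bB(W)$ and at most $r$ to $|\bB|$.
Since $c_\bB(W_1)\le c_\bB(W)$, we obtain
\[
  |\bB|\dim W_1\le\bigl(|\bB|-r\rho\bigr)c_\bB(W)\le|\bB|\bigl(c_\bB(W)-\rho\bigr),
\]
and again $\dim W\le c_\bB(W)$.

By Lemma~\ref{lem:stationarity}, general samples with pattern $\bB$ leave a kernel of dimension at most $\rho$ in $V_\phi$.
Each further general sample lowers the dimension of a nonzero kernel, since $A_iF$ is not identically zero when $F\ne0$.
Now let $J'\subset J$ omit at most $\kappa-1$ indices.
Set aside $\rho$ samples of $J'$, apply the above to the others, and then restore those set aside.
This is allowed because $\kappa-1+\rho\le b<|J|$.
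We conclude that
\begin{equation}\label{eq:robust}
  \text{general samples indexed by $J'$ are injective on $V_\phi$ whenever $|J\setminus J'|\le\kappa-1$.}
\end{equation}

\paragraph{Step 5. One choice of samples works for all relations.}
Let
\[
  \Sigma=\{([\phi],\bx)\in\PP(\Phi)\times X^J:\ E_{\bA_J,\bx}\text{ is not injective on }V_\phi\}.
\]
This set is closed, being the image of a closed subset of $\PP(\Phi)\times X^J\times\PP(V)$.
Every fiber of $\Sigma$ over $\PP(\Phi)$ has codimension at least $\kappa$ in $X^J$.
Indeed, by Lemma~\ref{lem:projection}, a component of smaller codimension would dominate $X^{J'}$ for some $J'$ with $|J\setminus J'|\le\kappa-1$, contrary to Eq.~\eqref{eq:robust}.
As $\dim\PP(\Phi)=\kappa-1$, we get $\dim\Sigma<\dim X^J$.

We can therefore choose $\bx\in X^J$ such that $E_{\bA_J,\bx}$ is injective on $V_\phi$ for \emph{every} nonzero $\phi\in\Phi$.
By Proposition~\ref{prop:approximate}(i) and Eq.~\eqref{eq:sizes}, we may also require that $E_{\bA_J,\bx}$ is surjective on $V_1$.

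\paragraph{Step 6. Moving the special samples.}
For $v\in X^I$, let $E(v)$ be the $N\times N$ evaluation matrix with inputs $q_i+v_i$ for $i\in I$ and $x_i$ for $i\in J$.
The rows of $E(0)$ indexed by $I$ vanish on $V_1$, while those indexed by $J$ are independent on $V_1$.
Hence a relation among the rows involves only $I$, and the left kernel of $E(0)$ is $\Phi$.
The right kernel is
\[
  U=(U_0\oplus V_1)\cap\ker E_{\bA_J,\bx}.
\]
For $\phi\in\Phi$ and $F\in U$,
\[
  \phi E'(v)F=\sum_{i\in I}\phi_iA_i\,dF_{q_i}(v_i).
\]
If $\phi\ne0$ and this vanishes for all $v$, then $F\in V_\phi$, and so $F=0$ by Step~5.
By Lemma~\ref{lem:perturbation}, some $E(v)$ is invertible. \qed

\subsection{Proof of Corollary~\ref{cor:thresholds}}\label{app:thresholds}

As before we may assume $r\ge2$, so $D\ge1$.
In all four cases $\bn\ge4\bh$.
Take $\pi$ from Lemma~\ref{lem:cauchy} and put $\bk=\lfloor\bn/2\rfloor$.
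By Theorem~\ref{thm:criterion}, it suffices to prove $s_\pi(\bk)\ge4r^4$, and this in turn follows from $s_\pi(\bk)\ge4s_\pi(\bh)^4$.

For (i), recall that $\dim\bS_\alpha(\C^h)$ counts the semistandard tableaux of shape $\alpha$ with entries in $\{1,\dots,h\}$.
Given four such tableaux $T_1,\dots,T_4$ and $c\in\{1,\dots,4\}$, fill each box $p$ with $(c,T_1(p),\dots,T_4(p))$.
The result is semistandard for the lexicographic order on an alphabet of size $4h^4$.
If $\alpha$ is nonempty, it determines $c$ and the $T_i$.
Hence $\dim\bS_\alpha(\C^{4h^4})\ge4(\dim\bS_\alpha(\C^h))^4$ for nonempty $\alpha$.
Multiply over the nonempty $\pi_\lambda$, of which there is at least one.

For (ii), let $\pi_\lambda$ have $\ell\ge1$ rows.
Then $\ell\le h_\lambda<k_\lambda$, and the permutations of the highest weight give $s_\pi(\bk)\ge\binom{k_\lambda}{\ell}\ge k_\lambda\ge4r^4$.

For the last two cases, let $\alpha$ have at most $h$ rows and let $k\ge h$.
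The Weyl dimension formula \cite[Theorem~6.3]{FH} gives
\[
  \dim\bS_\alpha(\C^h)\le\prod_{i=1}^h(1+\alpha_i)^{h-1},\qquad
  \frac{\dim\bS_\alpha(\C^k)}{\dim\bS_\alpha(\C^h)}
  =\prod_{i\le h<l\le k}\Bigl(1+\frac{\alpha_i}{l-i}\Bigr)
  \ge\prod_{i=1}^h\Bigl(1+\frac{\alpha_i}k\Bigr)^{k-h}.
\]
With $k=2h$, the last product is at least $\prod_i(1+\alpha_i/2)$.
Thus $s_\pi(2\bh)\ge1+D/2$, which proves (iii).
With $k=4h$, it is at least $(4h)^{-3h^2}\prod_i(1+\alpha_i)^{3h}$.
Thus, in case (iv),
\[
  \frac{s_\pi(4\bh)}{s_\pi(\bh)^4}\ge(1+D)^3\prod_\lambda(4h_\lambda)^{-3h_\lambda^2}\ge8 .
\]
\qed

\subsection{Proof of Corollary~\ref{cor:unions}}\label{app:unions}

Fix $D$ and use the space $V$ of Example~\ref{ex:linear}, where $Y$ is the space of forms of degree $D$ on $\PP^{h-1}$.
Let $A_i$ be the quotient of $Y$ by the forms vanishing on $Z_i$, discarding any empty $Z_i$.
Then $t_i=\HF_{Z_i}(D)$, and the rank of $E_{\bA,\bx}$ is $\HF_Z(D)$.
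If $n\ge8h^4$, Theorem~\ref{thm:main} gives the formula in degree $D$.

Now let $n\ge24h$ and $y=D/h\ge10$.
We may assume $h\ge2$, since otherwise $r=1$.
Here $N(k)=\prod_{t=1}^{k-1}(1+D/t)$ and $r=N(h)$, so
\[
  r\le\binom{D+h}{h}\le\bigl(e(1+y)\bigr)^h,\qquad
  \frac{N(12h)}{r}\ge\prod_{c=2}^{12}\Bigl(1+\frac yc\Bigr)^h .
\]
Hence $N(12h)\ge g(y)^hr^4$, where $g(y)=(e(1+y))^{-3}\prod_{c=2}^{12}(1+y/c)$.
We have $g(10)=58786/(11e)^3>2$.
The logarithmic derivative of $g$ is at least $11/(12+y)-3/(1+y)$, which is positive for $y\ge10$.
Therefore $N(12h)\ge2^hr^4\ge4r^4$, and Theorem~\ref{thm:criterion} applies.

It remains to see that one dense open set of embeddings serves for all the degrees in question.
The images $\Lambda_1,\dots,\Lambda_m$ of general embeddings are pairwise disjoint.
So a linear form on $\Lambda_i$ extends to a linear form vanishing on any one prescribed $\Lambda_l$ with $l\ne i$.
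For $D\ge m-1$, every monomial of degree $D$ on $\Lambda_i$ then extends to a form vanishing on all the other $\Lambda_l$.
Thus $E_{\bA,\bx}$ is surjective in these degrees whenever the $\Lambda_i$ are disjoint, and only finitely many further open conditions are needed. \qed

\end{document}
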